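# Narrow Gaussians Can Hide a Wide One: The Separation Needed for Sample-Optimality with Unequal Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixtures of $k$ spherical Gaussians in $\mathbb R^d$ with unknown, unequal variances. Kwon and Caramanis (2020) showed that such a mixture can be learned from nearly as few samples as with labels, provided every two means are $\Omega(\sqrt{\log(k\rho_\sigma)})$ apart in units of the *larger* standard deviation. Here $\rho_\sigma$ is the ratio of the extreme standard deviations. We determine what happens when the means are $r$ apart in units of the *smaller* one. For equal weights, $r\ge C\sqrt{\log k}$ and accuracy $\epsilon\le(k\log k)^{-1/2}$, the minimax sample complexity is, up to universal constants,
$$\frac{k(d+\log k)}{\epsilon^2}\cdot k^{\left(\Theta(\sqrt{\log k})/r\right)^d}.$$
The first factor is the cost with labels. The second is also the worst-case slowdown in the local convergence of population EM. The threshold for sample-optimality is therefore $r\asymp(\log k)^{1/2+1/d}$, which is $\log^{3/2}k$ on the line. When $d\ge\log\log k$, the larger standard deviation can be replaced by the smaller, and $\rho_\sigma$ removed, at no cost in order. In every fixed dimension the same replacement costs a power of $k$.

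## 1 Introduction

A spherical Gaussian mixture has density $\sum_{i=1}^k\pi_i\,\mathcal N(\mu_i,\sigma_i^2I_d)$, and the task is to estimate its parameters to accuracy $\epsilon$ from unlabeled samples. With equal weights and observed labels, the task takes on the order of
$$n_{\rm lab}=k(d+\log k)/\epsilon^2$$
samples. We ask how far apart the components must be for the labels to be unnecessary.

Regev and Vijayaraghavan (2017) proved that $\sqrt{\log k}$ is the order of separation at which polynomially many samples suffice. Kwon and Caramanis (2020) proved that it already gives sample-optimality. They assume
$$\|\mu_i-\mu_j\|\ge C(\sigma_i\vee\sigma_j)\sqrt{\log(\rho_\sigma/\pi_{\min})},\qquad \rho_\sigma=\max_{i,j}\sigma_i/\sigma_j. \tag{1}$$
Under (1), the Expectation-Maximization (EM) algorithm contracts locally at a universal rate, and $\tilde O(kd/\epsilon^2+k^3d)$ samples suffice for equal weights.

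Condition (1) is restrictive when the variances differ. It excludes a tight cluster inside a diffuse one, although such a pair is easy to tell apart. We call a mixture **$r$-separated** if
$$\|\mu_i-\mu_j\|\ge r\,(\sigma_i\wedge\sigma_j)\qquad\text{for all }i\ne j. \tag{2}$$
For equal variances this is the usual notion. For arbitrary variances it still forces every two components to have total variation distance $1-O(r^{-1/2})$. One might therefore expect the guarantees to survive under (2) with $r=C\sqrt{\log k}$. We show that this depends on the dimension.

**Main Contributions.**

- We construct $r$-separated mixtures in which narrow components, placed at many scales, hide a wide one. Every estimator needs $k^{(c\sqrt{\log k}/r)^d}$ times the labeled sample size on them, and EM slows down by such a factor. In fixed dimension, a power of $k$ is lost even if $\sigma_i\vee\sigma_j$ in (1) is only weakened to $(\sigma_i\vee\sigma_j)^{0.99}(\sigma_i\wedge\sigma_j)^{0.01}$.

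- We prove matching upper bounds on the sample complexity and on the slowdown of EM. They hold in every dimension and place no bound on $\rho_\sigma$. Under (2), polynomial learnability still holds at $r\asymp\sqrt{\log k}$, but sample-optimality begins only at $r\asymp(\log k)^{1/2+1/d}$.

- Above this threshold, our estimator uses $O(n_{\rm lab}+k^2d\log k)$ samples. The leading term has no extra logarithms, and the additive term improves on $\tilde O(k^3d)$.

### 1.1 Prior Art

**Separation and Sample Complexity.** Regev and Vijayaraghavan (2017) allow unequal variances but, like (1), measure distance against the wider component. Their super-polynomial lower bound uses equal variances and separation $o(\sqrt{\log k})$. Romanov, Bendory and Ordentlich (2022) locate the noise level at which labels stop mattering, for random means and a common variance. Our lower bound applies at separations well above $\sqrt{\log k}$, where equal-variance mixtures are easy.

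**Iterative Algorithms.** Segol and Nadler (2021) enlarged the basin of attraction of EM for identity covariances. Bing, Kong and Li (2025) proved near-optimal rates for an unknown shared covariance. Neither model has components at different scales.

**Unequal Variances.** That different radii help to separate Gaussians in high dimension goes back to Arora and Kannan (2001). Nguyen, Le, Rinaldo and Ho (2026) give separation-dependent minimax rates for location-scale mixtures, with $k$ and $d$ fixed and the covariances in a compact set. The effect studied here requires both $k$ and the number of scales to grow.

**Other Related Work.** We borrow two geometric ideas. The first is that a set with holes of relative size $\eta$ at all scales has codimension at least of order $\eta^d$ (Martio and Vuorinen, 1987; Koskela and Rohde, 1997; see Shmerkin, 2011). The second is the local-lemma induction of Peres and Schlag (2010). We prove the versions we need, with constants uniform in $d$. Refining a pilot estimate on regions where one component dominates is an idea of Regev and Vijayaraghavan (2017). Ordering components by variance to prove identifiability is classical (Teicher, 1963).

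### 1.2 A Roadmap and Proof Outline

**Hiding a Component.** A Gaussian of width $\sigma=k^{-\Theta(1/d)}$ dominates a standard Gaussian on a ball of radius about $\sigma\sqrt{\log k}$, which we call its shadow. Condition (2) allows copies of it at spacing $r\sigma$, so their shadows cover a fraction about $(\sqrt{\log k}/r)^d$ of space. It also allows us to repeat this at about $(\log k)/d$ scales. Almost all information about the standard Gaussian comes from the Cantor-like set left uncovered.

**Learning Through the Gaps.** Conversely, no arrangement of shadows covers much more. Outside the shadows, narrower components are negligible, and much wider ones form a faint background. Each component can thus be observed on its own window.

## 2 Preliminaries and Notation

A component is a triple $\theta=(\pi,\mu,\sigma)$. We write $P_\theta$ for $\mathcal N(\mu,\sigma^2I_d)$, $p_\theta$ for its density, and $g_\theta=\pi p_\theta$. The density of $\mathcal N(\mu,4\sigma^2I_d)$ is $\bar p_\theta$. Within a mixture $G$ we abbreviate these to $P_i,p_i,g_i,\bar p_i$ and put $f=\sum_ig_i$. The standard Gaussian measure is $\gamma$, with density $\phi$. Balls $B(x,t)$ are closed unless stated otherwise, and $|A|$ is the volume of a region $A$. The letters $c,C$ denote positive universal constants that may change between lines.

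We measure errors on the same scales as Kwon and Caramanis (2020):
$$\delta(\theta,\theta')=\max\Big\{\Big|\log\frac{\pi}{\pi'}\Big|,\ \frac{\|\mu-\mu'\|}{\sigma\wedge\sigma'},\ \sqrt d\,\Big|\log\frac\sigma{\sigma'}\Big|\Big\}.$$
Let $D(G,G')$ be the minimum of $\max_i\delta(\theta_i,\theta'_i)$ over relabelings. Two components are **close** if $\delta\le1/100$. We define $n^*=n^*(k,d,r,\epsilon)$ as the least sample size at which some estimator achieves $D\le\epsilon$ with probability at least $3/4$ on every equal-weight $r$-separated mixture.

A *radial quadratic* is a function $q(x)=a+\langle b,x\rangle+t\|x\|^2$. We call a set $\{q\ge0\}$ **round**. Apart from $\emptyset$ and $\mathbb R^d$, the round sets are closed balls, closed halfspaces and complements of open balls.

Population EM computes $w_i=g_i/f$ from the current parameters and updates
$$\pi_i^+=\mathbb E w_i,\qquad \mu_i^+=\frac{\mathbb E[w_iX]}{\mathbb E w_i},\qquad (\sigma_i^+)^2=\frac{\mathbb E[w_i\|X-\mu_i^+\|^2]}{d\,\mathbb E w_i},$$
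with expectations under the true mixture $G$. Let $1-\operatorname{gap}(G)$ be the spectral radius of the Jacobian of this map at the truth. Near the truth, EM converges linearly, and halving the error along its slowest direction takes $\Theta(1/\operatorname{gap}(G))$ iterations.

Finally, let $L=\log(1/\pi_{\min})$, which is $\log k$ for equal weights, and
$$\Lambda_a=L\cdot\min\{1,\,a\sqrt L/r\}^d .$$

## 3 Lower Bounds for Learning and for the EM Algorithm

**Theorem 1.** *There are universal constants $c,C$ such that the following hold for all $k\ge C$, $d\ge1$, $r>0$ and $0<\epsilon\le1/9$.*

1. *$n^*\ge c\,e^{c\Lambda_c}\,n_{\rm lab}$.*
2. *Some equal-weight $r$-separated mixture has $\operatorname{gap}(G)\le Ce^{-c\Lambda_c}$.*

The hard instances differ only in their means, so the first bound holds even when weights and variances are known. Both parts rest on the next lemma, in which $V$ lists the possible positions of the hidden component.

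**Lemma 2.** *Let $k\ge C$, and let $V\subset B(0,1)$ have at most $3^d$ points. There is a family $F$ of at most $\sqrt k$ spherical Gaussian densities, all with $\sigma\le1$, such that $F\cup\{\mathcal N(v,I_d)\}$ is $r$-separated for each $v\in V$, and*
$$w=\frac{\phi}{\phi+\sum_{p\in F}p}\qquad\text{satisfies}\qquad\mathbb E_\gamma w\le Ce^{-c\Lambda_c}.$$

A variant of the construction shows that, in fixed dimension, no power of the larger standard deviation in (1) can be traded for the smaller one.

**Corollary 3.** *Fix $d\ge1$, $\alpha\in(0,1]$ and $A\ge1$. Consider equal-weight mixtures with $\rho_\sigma\le k$ and*
$$\|\mu_i-\mu_j\|\ge A\sqrt{\log k}\,(\sigma_i\vee\sigma_j)^{1-\alpha}(\sigma_i\wedge\sigma_j)^{\alpha}\qquad(i\ne j).$$
*There is $b=b(d,\alpha,A)>0$ such that, for all large $k$ and all $\epsilon\le1/9$, learning this class needs at least $k^{1+b}/\epsilon^2$ samples, and some member has $\operatorname{gap}(G)\le k^{-b}$.*

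The proofs are in Appendix B.

## 4 Sample Optimal Learning under the Weaker Separation

We now show that Theorem 1 is tight, and we allow unequal weights. Let $\mathcal M$ be the class of $r$-separated mixtures of $k\ge2$ components whose weights lie in $[\pi_{\min},\rho\,\pi_{\min}]$.

**Theorem 4.** *There is a universal constant $C$ such that the following hold whenever $r\ge C\rho^{1/d}\sqrt L$.*

1. *For $\epsilon\in(0,1]$ and every true mixture in $\mathcal M$, Algorithm 1 achieves $D\le\epsilon$ with probability at least $1-\pi_{\min}/2$, using at most*
$$Ce^{\Lambda_C}\left(\frac{d+L}{\pi_{\min}\epsilon^2}+\frac{kdL}{\pi_{\min}}\right)\quad\text{samples.}$$
2. *Every $G\in\mathcal M$ has $\operatorname{gap}(G)\ge e^{-\Lambda_C}/C$.*

Taking $\rho=1$ and $\pi_{\min}=1/k$ and combining with Theorem 1 gives our characterization.

**Corollary 5.** *For $k\ge C$, $r\ge C\sqrt{\log k}$ and $\epsilon\le(k\log k)^{-1/2}$, both $n^*/n_{\rm lab}$ and the worst-case value of $1/\operatorname{gap}(G)$ over equal-weight $r$-separated mixtures lie between*
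$$c\,k^{(c\sqrt{\log k}/r)^d}\qquad\text{and}\qquad C\,k^{(C\sqrt{\log k}/r)^d}.$$

In particular, both quantities are bounded if $r\ge C(\log k)^{1/2+1/d}$. By Theorem 1, both diverge as $k\to\infty$ if $r=o((\log k)^{1/2+1/d})$. Here $d$ may vary with $k$.

In proving Theorem 4 we replace $L$ by $\max\{L,L_0\}$, which affects only constants. We put
$$K=K_0\rho^{1/d},\qquad\eta=\sqrt L/r.$$
The universal constants $K_0$ and $L_0$ are chosen large, and the constant in the hypothesis on $r$ is chosen after them. Thus $K\eta$ is as small as we need. The constants $c,C$ in the intermediate estimates do not depend on these choices. Note that $k\le e^L$ and $\pi_{\min}\ge e^{-L}$.

### 4.1 A Window for Each Component

For $G\in\mathcal M$ let $B_i=B(\mu_i,9\sqrt d\,\sigma_i)$. The *shadow* $S_j$ is the open ball of radius $9\sqrt L\,\sigma_j$ about $\mu_j$. The **window** of component $i$ is
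$$W_i=\begin{cases}B_i\setminus\bigcup_{j\ne i:\ \sigma_j\le K\sigma_i}S_j,& d\le L,\\[2pt] B_i\cap\bigcap_{j\ne i}\{p_i\ge p_j\},& d>L.\end{cases}$$
We call the indices $j$ appearing in this formula *masked* for $i$, and the remaining $j\ne i$ *wide* for $i$.

**Lemma 6.** *The windows are disjoint up to null sets, and $P_j(W_i)\le e^{-32L}$ if $j$ is masked for $i$. Every round set $Q$ with $P_i(Q)\ge10^{-6}$ satisfies*
$$P_i(Q\cap W_i)\ge\omega:=10^{-7}\exp\big(-L(C\eta)^d\big).$$
*Moreover, $\omega\ge e^{-L}$.*

Wide components cannot be masked, but their total density is small.

**Lemma 7.** *Let $G,G'\in\mathcal M$. For all $s>0$ and all $x$, we have $\sum_{j:\,s\le\sigma'_j<2s}\bar p'_j(x)\le2s^{-d}$. If $\theta$ is close to $\theta_i$, then*
$$\sum_{j:\ \sigma_j'\ge K\sigma_i/2}\pi'_j\,\bar p'_j\le(C/K_0)^d\,g_\theta\qquad\text{on }B_i. \tag{3}$$

### 4.2 Sample-Optimal Algorithm for Theorem 4

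Let $\mathcal A$ be the class of intersections of at most $2k+1$ round sets.

> **Algorithm 1 (Two-stage minimum distance).**
>
> **Input:** the class $\mathcal M$, and the empirical measures $\mathbb P_1,\mathbb P_2$ of independent batches of sizes $n_1,n_2$.
>
> 1. Choose $\hat G\in\mathcal M$ minimizing $\sup_{A\in\mathcal A}\big|\sqrt{\mathbb P_1(A)}-\sqrt{\hat G(A)}\big|$, to within $1/n_1$. Let $\hat W_i$ be its windows.
> 2. Among mixtures $G$ with $\theta_i$ close to $\hat\theta_i$ for all $i$, return one minimizing the following, to within $1/n_2$:
> $$\max_i\ \sup_{Q\text{ round}}\ \hat\pi_i^{-1/2}\,\big|\mathbb P_2(Q\cap\hat W_i)-G(Q\cap\hat W_i)\big|.$$

One identifiability statement justifies each step.

**Proposition 8.** *If $G,G'\in\mathcal M$ and $D(G,G')>1/100$, then some $A\in\mathcal A$ has $\big|\sqrt{G(A)}-\sqrt{G'(A)}\big|\ge c\sqrt{\omega\pi_{\min}}$.*

**Proposition 9.** *Let $\hat G\in\mathcal M$, and let $G,G'$ have $\theta_j,\theta_j'$ close to $\hat\theta_j$ for every $j$. Then $G(\hat W_j)\le4\hat\pi_j$ for every $j$. Also, for some $i$ and some round $Q$,*
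$$|G(Q\cap\hat W_i)-G'(Q\cap\hat W_i)|\ge c\,\omega^2\hat\pi_i\max_j\delta(\theta_j,\theta'_j).$$

The proofs for this section are in Appendix C.

### 4.3 Discussion on Scope

Algorithm 1 is not computationally efficient, and neither is the initializer of Kwon and Caramanis (2020). Our statements about EM concern its local rate. We do not claim a constant-size basin of attraction under (2). For $r<C\sqrt{\log k}$ we prove only a lower bound, and for $\epsilon>(k\log k)^{-1/2}$ we do not know whether the additive term in Theorem 4 is needed. Our constants are not optimized.

## 5 Conclusion

For balanced mixtures in dimension at least $\log\log k$, the separation condition of Kwon and Caramanis can be relaxed to the smaller standard deviation and freed of the variance ratio. In fixed dimension it cannot, because many narrow components can together conceal a wide one. The separation that restores the labeled sample complexity, and a constant local rate for EM, has order exactly $(\log k)^{1/2+1/d}$. The size of the basin of attraction of EM in this regime remains open.

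## Appendix A. Useful Technical Lemmas

The unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence a ball of radius $t$ has $\gamma$-measure at most $(t\sqrt{e/d})^d$. Comparison with a slab shows that this measure is also at most $t$. We use the tail bound $\gamma(\|x\|\ge\sqrt d+t)\le e^{-t^2/2}$. For two spherical Gaussians we use
$$\int\min(p,p')\le\int\sqrt{pp'}=\Big(\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}\Big)^{d/2}\exp\Big(-\frac{\|\mu-\mu'\|^2}{4(\sigma^2+\sigma'^2)}\Big). \tag{4}$$

We need two standard uniform deviation bounds (Boucheron et al., 2005, Sections 3 and 5). Let $\mathbb P$ be the empirical measure of $n$ samples from $P$, and consider a class of sets with VC dimension $v$ and growth function $\mathbb S$. Each of the following holds with probability at least $1-\xi$:
$$\sup_A|\mathbb P(A)-P(A)|\le C\sqrt{\frac{v+\log(1/\xi)}n}, \tag{5}$$
$$\sup_A\big|\sqrt{\mathbb P(A)}-\sqrt{P(A)}\big|\le2\sqrt{\frac{\log\mathbb S(2n)+\log(8/\xi)}n}. \tag{6}$$
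Round sets have VC dimension at most $d+2$.

**Lemma 10.** *Let $\theta,\theta'$ be close to $\hat\theta$, and put $\delta=\delta(\theta,\theta')$. For every measurable $A$,*
$$P_\theta(A)\le2P_{\hat\theta}(A)^{1/2},\qquad\int_A|g_\theta-g_{\theta'}|\le C\delta\hat\pi P_{\hat\theta}(A)^{1/4}.$$
*Also, $|g_\theta-g_{\theta'}|\le C^d\delta\,\hat\pi\bar p_{\hat\theta}$ and $g_\theta\le C^d\hat\pi\bar p_{\hat\theta}$ pointwise.*

*Proof.* Normalize $\hat\mu=0$ and $\hat\sigma=1$. Join $\theta$ to $\theta'$ by the path $\theta_t$ that is linear in $(\log\pi,\mu,\log\sigma)$. Along it, $\|\mu_t\|\le0.01$ and $|\log\sigma_t|\le0.01/\sqrt d$, so
$$\int p_t^2/\phi=\big(1-(1-\sigma_t^2)^2\big)^{-d/2}e^{\|\mu_t\|^2/(2-\sigma_t^2)}\le4.$$
Cauchy–Schwarz gives $P_t(A)\le2\gamma(A)^{1/2}$, which contains the first claim. With $z=(x-\mu_t)/\sigma_t$,
$$\partial_t\log g_t=\log\frac{\pi'}\pi+\frac{\langle z,\mu'-\mu\rangle}{\sigma_t}+(\|z\|^2-d)\log\frac{\sigma'}\sigma .$$
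This has second moment at most $4\delta^2$ under $P_t$. Hence $\int_A|\partial_tg_t|\le2\delta\pi_tP_t(A)^{1/2}$, and integrating over $t$ gives the second claim.

The same derivative is at most $\delta(1+d+\|z\|+\|z\|^2)$ in absolute value. Since $\|x\|^2/8\le\|z\|^2/4+1$, we have $(1+d+\|z\|+\|z\|^2)\,p_t\le C^d\bar p_{\hat\theta}$. This gives both pointwise claims. ∎

**Lemma 11.** *Fix $\theta$, and let $\|q\|$ denote the $L^2(P_\theta)$ norm.*

1. *For each radial quadratic $q$, one of the two round sets $\{\pm q\ge\|q\|/2\}$ has $P_\theta$-measure at least $1/288$.*
2. *For each $\theta'$ there is a round $Q$ with $P_\theta(Q)\ge1/288$, on which $g_\theta-g_{\theta'}$ has constant sign and $|g_\theta-g_{\theta'}|\ge c\min\{1,\delta(\theta,\theta')\}\,g_\theta$.*

*Proof.* Gaussian hypercontractivity gives $\mathbb Eq^4\le81\|q\|^4$. By Paley–Zygmund, $P_\theta(|q|\ge\|q\|/2)\ge1/144$, which proves part 1.

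For part 2, normalize $\mu=0$ and $\sigma=1$. Then $q=\log(g_{\theta'}/g_\theta)$ equals $a+\langle b,x\rangle+t(\|x\|^2-d)$, where
$$a=\log(\pi'/\pi)-\mathrm{KL}(P_\theta\|P_{\theta'}),\qquad b=\mu'/\sigma'^2,\qquad t=(1-\sigma'^{-2})/2.$$
We have $\|q\|^2=a^2+\|b\|^2+2dt^2$. Suppose $\|q\|\le1/10$. Then $\sqrt d\,|\log\sigma'|$ and $\|\mu'\|$ are at most $C\|q\|$. The divergence is therefore at most $C\|q\|^2$, so $|\log(\pi'/\pi)|\le C\|q\|$. In all cases, then, $\|q\|\ge c\min\{1,\delta\}$. Now apply part 1 and $|e^q-1|\ge\min\{1,|q|\}/2$. ∎

The next lemma is the population form of the rate formula of Dempster, Laird and Rubin (1977).

**Lemma 12.** *We have*
$$\operatorname{gap}(G)=\min\frac{\int(\sum_ig_iq_i)^2/f}{\sum_i\int g_iq_i^2},$$
*where the minimum is over radial quadratics $q_1,\dots,q_k$, not all zero, with $\sum_i\int g_iq_i=0$.*

*Proof.* Let $Y$ be the label. The laws of $(Y,X)$ form a minimal exponential family. Its statistic $\Phi$ lists $1_{Y=i}\cdot(1,X,\|X\|^2)$ for $i\le k$, with one indicator dropped. In mean coordinates, EM sends the current parameters to $\mathbb E_G\,\mathbb E_{\rm current}[\Phi\mid X]$. Differentiating through the natural parameters shows that the Jacobian at the truth is $\mathbb E[\operatorname{Cov}(\Phi\mid X)]\operatorname{Cov}(\Phi)^{-1}$. This is similar to a positive semidefinite matrix.

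By the law of total variance, the gap is the minimum over $v\neq0$ of $\operatorname{Var}\mathbb E[\langle v,\Phi\rangle\mid X]/\operatorname{Var}\langle v,\Phi\rangle$. The centered variables $\langle v,\Phi-\mathbb E\Phi\rangle$ are exactly the $q_Y(X)$ in the statement, and $\mathbb E[q_Y(X)\mid X]=\sum_ig_iq_i/f$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 2

**Case I: $d\le L/100$.** Separation is monotone in $r$, so if $r<\sqrt L/4$ we use the construction for $r=\sqrt L/4$. Put
$$u=L/d\ge100,\qquad\kappa=\frac{\sqrt L}{4r}\le1,\qquad R=2\sqrt L,\qquad s_\ell=3^{-\ell}Re^{-u/4},\qquad N=\lfloor u/20\rfloor .$$
Let $\Omega$ be $B(0,R)$ with the open balls of radius $s_0$ about the points of $V$ removed. Then
$$\gamma(\Omega^c)\le e^{-L/2}+\big(6\sqrt{eu}\,e^{-u/4}\big)^d\le2e^{-L/8}.$$

*The family.* Choose nested sets $Z_0\subset\dots\subset Z_N$, where $Z_\ell$ is a maximal subset of $\Omega$ with pairwise distances at least $s_\ell$. If $z$ first appears in $Z_\ell$, put the Gaussian with mean $z$ and standard deviation $\sigma_z=s_\ell/r$ into $F$. We have
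$$\sigma_z\le8e^{-u/4}\le e^{-u/8},\qquad \#F\le(3R/s_N)^d\le e^{ud/2}=\sqrt k.$$
Two points first appearing at levels $\ell'\le\ell$ both belong to $Z_\ell$. Their distance is therefore at least $s_\ell$, which is $r$ times the smaller standard deviation. Each $z$ is also at distance at least $s_0\ge r\sigma_z$ from $V$. This proves the separation claim.

*The uncovered set.* Let
$$U=\{x\in\Omega:\ \operatorname{dist}(x,Z_\ell)\ge\kappa s_\ell\text{ for all }0\le\ell\le N\}.$$
If $x\in\Omega\setminus U$, some $z$ has $\|x-z\|<\sigma_z\sqrt L/4$. Its density $p_z$ satisfies $p_z(x)/\phi(x)\ge\sigma_z^{-d}e^{-L/32}\ge e^{L/16}$. Hence
$$\mathbb E_\gamma w\le3e^{-L/16}+\gamma(U). \tag{7}$$
If $\kappa=1$, then $U$ is empty by maximality, and we are done because $\Lambda_c\le L$. We may therefore assume that $r>\sqrt L/4$ and $U\neq\emptyset$.

*Each level removes a fixed fraction.* Write $U_t=\{x:\operatorname{dist}(x,U)\le t\}$. Fix $\ell\le N$, and put $s=s_\ell$ and $t=\kappa s$. We claim that
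$$\gamma(U_t\setminus U_{t/3})\ge(c\kappa)^d\,\gamma(U_t). \tag{8}$$
Take a maximal set $\{x_a\}\subset U$ with pairwise distances at least $4s$. The balls $B(x_a,5s)$ cover $U_t$.

For each $a$, some $z\in Z_\ell$ lies within $s$ of $x_a$, and $\operatorname{dist}(z,U)\ge t$. The segment from $x_a$ to $z$ thus contains a point $y_a$ with $\operatorname{dist}(y_a,U)=2t/3$. The open ball of radius $t/3$ about $y_a$ lies in $U_t\setminus U_{t/3}$. It also lies in $B(x_a,4s/3)$, so these small balls are disjoint.

On $B(x_a,5s)$, the function $\log\phi$ varies by at most $10s(R+5s)\le60s_0R\le60d$. The small ball about $y_a$ therefore has measure at least $e^{-60d}(\kappa/15)^d\,\gamma(B(x_a,5s))$. Summing over $a$ proves (8).

Since $t/3=\kappa s_{\ell+1}$, we may multiply over the $N+1\ge L/(20d)$ levels:
$$\gamma(U)\le\exp\big(-(N+1)(c\kappa)^d\big)\le\exp\big(-L(c\kappa/2)^d/20\big).$$
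With (7), this completes Case I.

**Case II: $d>L/100$.** Let $d_0=\lfloor L/100\rfloor$, which is at least $16$ for large $k$. If $r>\sqrt{d_0}/4$, then $\Lambda_c\le L2^{-d}\le C$ for small $c$, and $F=\emptyset$ works.

Otherwise, take a maximal $(\sqrt{d_0}/4)$-separated subset of the shell
$$\{y\in\mathbb R^{d_0}:\sqrt{d_0}/2\le\|y\|\le2\sqrt{d_0}\},$$
embedded in the first $d_0$ coordinates. Place a unit-variance Gaussian at each point. There are at most $17^{d_0}\le\sqrt k$ points, and each is at distance at least $\sqrt{d_0}/2-1\ge r$ from $V$.

With $\gamma$-probability at least $1-2e^{-cd_0}$, the projection $y$ of $x$ lies in the shell. Some center $z$ then has $\|y-z\|\le\sqrt{d_0}/4$, so
$$p_z(x)/\phi(x)=e^{(\|y\|^2-\|y-z\|^2)/2}\ge e^{3d_0/32}.$$
Thus $\mathbb E_\gamma w\le Ce^{-cL}$. ∎

### B.2 Proof of Theorem 1

We may assume $r\ge1$. By volume comparison there is a set $V\subset B(0,9\epsilon)$ of $3^d$ points, containing $0$, with pairwise distances at least $3\epsilon$. Take $F$ from Lemma 2.

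Form an equal-weight mixture $G_0$ from $m=\lfloor\sqrt k/2\rfloor$ distant translates of $F\cup\{\phi\}$, padded to $k$ components with distant unit-variance Gaussians. For $a\le m$ and $v\in V\setminus\{0\}$, obtain $G_{a,v}$ by shifting the copy of $\phi$ in the $a$-th translate by $v$. All these mixtures are $r$-separated.

No estimate is within $\epsilon$ of two different $G_{a,v}$. Otherwise the shifted component of the first would have a counterpart in the second, with mean within $2\epsilon$ and standard deviation at least $e^{-2\epsilon}$. The spacing of $V$ excludes the copy of $\phi$ in the same translate. Separation excludes every other component, since $re^{-2\epsilon}>2\epsilon$.

Let $\phi_v=\phi(\cdot-v)$. For $\|v\|\le1$ we have $\mathbb E_\gamma(\phi_v/\phi-1)^4\le C\|v\|^4$. Cauchy–Schwarz and $w^2\le w$ give
$$\mathrm{KL}(G_{a,v}\|G_0)\le\chi^2(G_{a,v}\|G_0)\le\frac1k\,\mathbb E_\gamma\Big[w\Big(\frac{\phi_v}\phi-1\Big)^2\Big]\le\frac{C\epsilon^2}k\sqrt{\mathbb E_\gamma w}.$$
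There are $m(3^d-1)\ge e^{c(d+L)}$ hypotheses. By Fano's inequality, success with probability $3/4$ requires
$$n\ge\frac{ck(d+L)}{\epsilon^2\sqrt{\mathbb E_\gamma w}}.$$
Lemma 2 now gives part 1.

For part 2, apply Lemma 12 to $G_0$. Center coordinates at one copy of $\phi$, take $q=x_1$ for that component, and take $q=0$ for the others. Then $\operatorname{gap}(G_0)\le\mathbb E_\gamma[wx_1^2]\le\sqrt{3\,\mathbb E_\gamma w}$. ∎

### B.3 Proof of Corollary 3

We modify Case I with $r=A\sqrt L$, so that $\kappa=1/(4A)$. In defining $\Omega$, remove balls of radius $r(s_0/r)^\alpha$ about $V$. This gives the required separation from the hidden component and removes measure at most $3^drk^{-\alpha/(8d)}$.

Fix an integer $m$ with $3^{-m\alpha}\le\kappa$, and use only levels divisible by $m$. Instead of nesting, let $Z_\ell$ be a maximal $s_\ell$-separated subset of
$$\{x\in\Omega:\ \operatorname{dist}(x,Z_{\ell'})\ge\kappa s_{\ell'}\text{ for all used }\ell'<\ell\},$$
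and give its points standard deviation $s_\ell/r$. Points at levels $\ell'<\ell$ are at distance at least $\kappa s_{\ell'}\ge s_{\ell'}^{1-\alpha}s_\ell^\alpha$, as required. For large $k$ there are at most $2(3R/s_N)^d\le\sqrt k$ points, and $\rho_\sigma\le r/s_N\le k$.

Define $U$ with the used levels. By maximality, each point of $U$ is within $s_\ell$ of $Z_\ell$ for each used $\ell$, so (8) holds at those levels. There are at least $N/m$ of them, so $\mathbb E_\gamma w\le k^{-b'}$ for some $b'(d,\alpha,A)>0$. Section B.2 then applies unchanged. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 6

**Case I: $d>L$.** For every pair of components, the right side of (4) is at most $e^{-32L}$. Indeed, if the ratio of their standard deviations exceeds $e^{65}$, the first factor is at most $e^{-32d}$. Otherwise the second factor is at most $\exp(-e^{-130}r^2/8)$.

Hence $P_j(W_i)\le e^{-32L}$ and $P_i(W_i^c)\le e^{-32d}+ke^{-32L}$. Disjointness is immediate from the definition, and $P_i(Q\cap W_i)\ge10^{-7}$.

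**Case II: $d\le L$.** The tail bound gives $P_j(S_j^c)\le e^{-32L}$. If $\sigma_j\le\sigma_i$ and $j\ne i$, then $W_j$ lies in the closure of $S_j$, while $W_i$ avoids $S_j$. This proves the first two claims. For the third, normalize $\mu_i=0$ and $\sigma_i=1$.

*A starting cube.* Since $\gamma(\|x\|>7\sqrt d)<10^{-6}$, the set $Q$ contains a point $x$ of $B(0,7\sqrt d)$. If $Q$ is a ball, its measure forces its radius to be at least $c_0\sqrt d$, with $c_0=10^{-6}/2$. For every type of round set, then, $x$ lies in a ball of radius $c_0\sqrt d$ contained in $Q$. Thus $Q\cap B_i$ contains a cube $T$ of side $c_0$.

*Sorting the shadows.* We only need the shadows of masked components that meet $B_i$. If $1\le\sigma_j\le K$, then $\|\mu_j\|\ge r>9K\sqrt L+9\sqrt d$, so $S_j$ misses $B_i$. If $\sigma_j<1$, then $\|\mu_j\|\ge r\sigma_j$, and $S_j$ has radius $9\eta r\sigma_j\le\|\mu_j\|/10$. It can meet $B_i$ only if $r\sigma_j\le10\sqrt d$.

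Put $h_\ell=10\sqrt d\,2^{-\ell}$, and give $j$ level $\ell\ge0$ if $h_\ell/2<r\sigma_j\le h_\ell$. Let $N=\lceil10L\rceil$. A shadow of level at least $N$ has radius at most $e^{-4L}$. These *deep* shadows have total $\gamma$-measure at most $e^{-3L}$.

*Packing.* The balls of radius $h_\ell/4$ about the level-$\ell$ means are disjoint. Consider the enlarged shadows $B(\mu_j,10\eta h_\ell)$ of level $\ell$. Those meeting a given ball of radius $t$ have total volume at most
$$(40\eta)^d\,|B(0,t+h_\ell)|\le\big(C\eta(t+h_\ell)/\sqrt d\big)^d.$$
Apply this with $t=9\sqrt d$ and with $t=h_\ell$. For $\beta=(C_1\eta)^d$ with $C_1$ universal, the enlarged level-$\ell$ shadows cover:

- $\gamma$-measure at most $\beta$ of $B_i$;
- at most a fraction $\beta$ of the volume of any cube of side $c_02^{-\ell}$.

If $N\beta\le10^{-7}$, a union bound gives
$$\gamma(Q\cap W_i)\ge10^{-6}-e^{-32}-10^{-7}-e^{-3L}\ge10^{-7}.$$
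So assume $N\beta>10^{-7}$.

*Induction over levels.* Let $m=\lceil\log_2(1/\eta)\rceil$. Since $\eta$ is small, $m\beta\le1/4$. Set $E_\ell=T$ for $\ell<0$. For $\ell\ge0$, obtain $E_\ell$ from $E_{\ell-1}$ by deleting all generation-$(\ell+m)$ dyadic subcubes of $T$ that meet a level-$\ell$ shadow.

The deleted cubes have diameter at most $\eta h_\ell$, so they lie in the enlarged shadows. The set $E_{\ell-m}$ is a union of generation-$\ell$ cubes. Therefore
$$|E_{\ell-1}|-|E_\ell|\le\beta\,|E_{\ell-m}|.$$
We claim that $|E_\ell|\ge(1-2\beta)|E_{\ell-1}|$ for all $\ell$. If this holds for smaller indices, then $|E_{\ell-1}|\ge(1-2m\beta)|E_{\ell-m}|\ge|E_{\ell-m}|/2$. The last display then gives the claim for $\ell$.

Since $\phi\ge e^{-42d}$ on $B_i$, we obtain $\gamma(E_{N-1})\ge\exp(-Cd-4N\beta)$. The assumption $N\beta>10^{-7}$ gives $d\le10^7\,2^dN\beta$. Hence
$$\gamma(E_{N-1})\ge\exp\big(-L(C\eta)^d\big)\ge e^{-L/2},$$
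where the last step uses $C\eta\le1/2$. Removing the deep shadows from $E_{N-1}$ leaves at least half of this measure, and what remains lies in $Q\cap W_i$.

In both cases, $C\eta\le1/2$ and $L\ge L_0$ give $\omega\ge e^{-L}$. ∎

### C.2 Proof of Lemma 7

Among components with $s\le\sigma_j'<2s$, at most one has its mean at distance less than $rs/2$ from $x$. It contributes at most $s^{-d}$. Each of the others contributes at most $s^{-d}e^{-r^2/128}\le s^{-d}/k$. This proves the first claim.

Sum over dyadic ranges and use $\pi_j'\le\rho\pi_i$. The left side of (3) is then at most
$$4\rho\pi_i(K\sigma_i/2)^{-d}=4(2/K_0)^d\pi_i\sigma_i^{-d}.$$
On $B_i$ we have $g_\theta\ge C^{-d}\pi_i\sigma_i^{-d}$, and (3) follows. ∎

### C.3 Proof of Proposition 8

Call a component *matched* if it is close to a component of the other mixture. Separation makes this partner unique. Since $D(G,G')>1/100$, some component is unmatched. Choose an unmatched component with the least standard deviation. By symmetry, we may assume it is component $i$ of $G$.

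The components $j$ of $G'$ fall into three groups.

1. Those with $\sigma_j'\ge K\sigma_i/2$. They are controlled by (3) and $p_j'\le2^d\bar p_j'$.
2. The remaining matched ones. Their partners are masked for $i$, so $P_j'(W_i)\le2e^{-16L}$ by Lemmas 6 and 10.
3. The remaining unmatched ones, which have $\sigma_i\le\sigma_j'<K\sigma_i/2$. At most one has $\|\mu_j'-\mu_i\|<r\sigma_i/2$, and we call it $\theta'$. Let $J$ index the others. For $j\in J$, (4) gives $\int\min(p_i,p'_j)\le e^{-r^2/(16K^2)}\le e^{-32L}$.

Take $Q$ from Lemma 11 for $\theta_i$ and $\theta'$. If there is no $\theta'$, take $Q=\mathbb R^d$ and $g_{\theta'}=0$. Because $i$ is unmatched, $g_i-g_{\theta'}$ has constant sign on $Q$ and absolute value at least $c_1g_i$ there, for a universal $c_1\in(0,1]$. Set
$$A=Q\cap W_i\cap\bigcap_{j\in J}\{p_i\ge p_j'\}\in\mathcal A,\qquad\nu=\pi_iP_i(A).$$
Lemma 6 gives $\nu\ge\pi_i(\omega-ke^{-32L})\ge\pi_{\min}\omega/2\ge e^{-2L}/2$.

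Apart from $\theta_i$ and $\theta'$, the components of the two mixtures put total mass at most
$$(C/K_0)^d\nu+3e^{-16L}\le c_1\nu/2$$
on $A$. Hence $|G(A)-G'(A)|\ge c_1\nu/2$ and $G(A)\le2\nu$. Together these give $\big|\sqrt{G(A)}-\sqrt{G'(A)}\big|\ge c\sqrt\nu$. ∎

### C.4 Proof of Proposition 9

Here "masked" and "wide" refer to $\hat G$. Fix any $i$. By Lemmas 6, 7 and 10, the wide components of $G$ put mass at most $(C/K_0)^d\pi_i$ on $\hat W_i$, and the masked ones at most $2e^{-16L}$. Thus $G(\hat W_i)\le4\hat\pi_i$.

Now let $i$ attain $\delta=\max_j\delta(\theta_j,\theta_j')$, and note that $\delta\le1$. Take $Q$ from Lemma 11 for $\theta_i,\theta_i'$, and put $A=Q\cap\hat W_i$. Lemma 10 gives $P_{\hat\theta_i}(Q)\ge576^{-2}\ge10^{-6}$, so Lemma 6 gives $P_{\hat\theta_i}(A)\ge\omega$. Closeness is symmetric, so Lemma 10 also gives
$$\nu:=\pi_iP_{\theta_i}(A)\ge\pi_i\omega^2/4\ge e^{-3L}/5.$$

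The contributions to $G(A)-G'(A)$ have the following absolute sizes.

- Component $i$ contributes at least $c\delta\nu$, by Lemma 11.
- The wide components contribute at most $(C/K_0)^d\delta\nu$, by the pointwise bound of Lemma 10 and (3).
- The masked components contribute at most $C\delta e^{-8L}$, by the integral bound of Lemma 10 and Lemma 6.

For large $K_0$ and $L_0$, the first is at least twice the sum of the other two. ∎

### C.5 Proof of Theorem 4, Part 1

Let $G^*$ be the true mixture.

**First stage.** Take $n_1=\lceil C_2kdL/(\omega\pi_{\min})\rceil$. By Sauer's lemma, the growth function of $\mathcal A$ satisfies
$$\log\mathbb S(2n_1)\le(2k+1)(d+2)\log\frac{2en_1}{d+2}\le Ckd(L+\log C_2).$$
Apply (6) with $\xi=e^{-2L}$. For large $C_2$, the objective of Step 1 at $G^*$, plus $1/n_1$, is less than half the lower bound in Proposition 8. The triangle inequality then gives $D(\hat G,G^*)\le1/100$. After relabeling, $G^*$ is a candidate in Step 2.

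**Second stage.** Condition on $\hat G$, and suppose $n_2\ge L/\pi_{\min}$. Let $N_i$ count the points of the second batch in $\hat W_i$. Its mean is at most $4n_2\hat\pi_i$. By Bernstein's inequality, it is within $C\sqrt{n_2\hat\pi_iL}$ of its mean with probability at least $1-e^{-3L}$.

Given $N_i$, these points are i.i.d. from $G^*(\cdot\mid\hat W_i)$. Apply (5) to them, for the class of round sets. With probability at least $1-2ke^{-3L}$, for all $i$,
$$\sup_{Q\text{ round}}|\mathbb P_2(Q\cap\hat W_i)-G^*(Q\cap\hat W_i)|\le C\sqrt{\hat\pi_i(d+L)/n_2}.$$
The output $G$ obeys the same bound with a larger constant. Proposition 9 yields
$$D(G,G^*)\le C\omega^{-2}\sqrt{\frac{d+L}{n_2\pi_{\min}}}.$$
So $n_2=\lceil C\omega^{-4}(d+L)/(\pi_{\min}\epsilon^2)\rceil$ suffices. We have $\omega^{-4}\le Ce^{\Lambda_C}$, and the total failure probability is at most $3e^{-2L}\le\pi_{\min}/2$. ∎

### C.6 Proof of Theorem 4, Part 2

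Fix radial quadratics $q_i$, and put
$$H=\sum_jg_jq_j,\qquad u_i=\sqrt{\pi_i}\,\|q_i\|_{L^2(P_i)}.$$
By Lemma 12, it suffices to prove $\int H^2/f\ge\omega\|u\|^2/32$.

Let $Q_i$ be the round set given by part 1 of Lemma 11 for $q_i$. Put $A_i=Q_i\cap W_i$ and $\nu_i=\pi_iP_i(A_i)$. By Lemmas 6 and 7, the $A_i$ are disjoint up to null sets, $\nu_i\ge\omega\pi_i\ge e^{-2L}$, and $G(A_i)\le2\nu_i$. Cauchy–Schwarz on each $A_i$ gives
$$\int\frac{H^2}f\ge\sum_i\frac{(\int_{A_i}H)^2}{2\nu_i}\ge\frac\omega2\|y\|^2,\qquad y_i=\frac{\sqrt{\pi_i}}{\nu_i}\Big|\int_{A_i}H\Big|.$$

By the choice of $Q_i$, we have $u_i/2\le y_i+\sum_{j\ne i}b_{ij}u_j$ for any nonnegative numbers $b_{ij}$ such that
$$b_{ij}u_j\ge\frac{\sqrt{\pi_i}}{\nu_i}\int_{A_i}g_j|q_j|.$$
We exhibit such a matrix $b$, with zero diagonal and operator norm at most $1/4$. It follows that $\|y\|\ge\|u\|/4$, which finishes the proof.

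**Masked entries.** Cauchy–Schwarz and Lemma 6 give $\int_{A_i}g_j|q_j|\le e^{-16L}u_j$. We may take $b_{ij}=e^{-14L}$. These entries form a matrix of norm at most $e^{-13L}$.

**Wide entries.** These occur only when $d\le L$. Expanding $q_j$ as in Lemma 11 shows that $p_j|q_j|\le C^d\|q_j\|_{L^2(P_j)}\,\bar p_j$. Also, $\nu_i\ge C^{-d}\pi_i\sigma_i^{-d}|A_i|$. We may therefore take
$$b_{ij}=C^d\sqrt\rho\;\frac{\sigma_i^d}{|A_i|}\int_{A_i}\bar p_j .$$
For $\ell\ge0$, let $b^{(\ell)}$ keep the wide entries with $2^\ell K\le\sigma_j/\sigma_i<2^{\ell+1}K$. By Lemma 7, its row sums are at most $C^d\sqrt\rho\,(2^\ell K)^{-d}$.

For the column sums, let $\tilde p_j$ be the density of $\mathcal N(\mu_j,16\sigma_j^2I_d)$. The ball $B_i$ has diameter at most $18\sqrt d\,\sigma_j$, so $\sup_{B_i}\bar p_j\le C^d\inf_{B_i}\tilde p_j$. Since $|B_i|\ge\sigma_i^d$,
$$b_{ij}\le C^d\sqrt\rho\int_{B_i}\tilde p_j .$$
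Within one column of $b^{(\ell)}$, the $\sigma_i$ agree up to a factor of two. The balls $B_i$ are then disjoint, because $r>27\sqrt d$. So the column sums are at most $C^d\sqrt\rho$.

The norm of a nonnegative matrix is at most the geometric mean of its largest row sum and its largest column sum. Recalling that $K^d=K_0^d\rho$, we get
$$\sum_{\ell\ge0}\|b^{(\ell)}\|\le\sum_{\ell\ge0}C^d(2^\ell K_0)^{-d/2}\le\frac18$$
for large $K_0$. Adding the masked entries gives $\|b\|\le1/4$. ∎
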